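# A Short Proof of the Effect of Graph Structure on SGD and Ridge Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Su and Wu (2025) compare stochastic gradient descent (SGD) with Ridge regression in one-round graph neural networks (GNNs). Their main theorem states that, up to a constant factor, tuned SGD is as good as Ridge on power-law graphs and tuned Ridge is as good as SGD on regular graphs. Their proof imports the operator analysis of SGD and the random matrix analysis of Ridge. We give a self-contained proof that needs neither. For SGD we sum one scalar inequality. For Ridge we use two moments of the sample covariance and one rank-one update. The power-law half comes out stronger: it holds for every spectrum, uniformly in the penalty, with an absolute constant. The regular half needs a correction for ReLU labels, where it is false as printed and becomes true once the Ridge estimator is doubled.

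## 1 Introduction

A one-round GNN aggregates node features along a graph and applies a readout to the result. The graph therefore reaches the learning algorithm through the covariance of the aggregated features. Su and Wu (2025) model its eigenvalues as $i^{-\beta}$, with large $\beta$ for power-law graphs and small $\beta$ for regular graphs. Their Theorem 4.3 makes two claims.

- For large $\beta$ and every penalty, some stepsize makes SGD at most a constant factor worse than Ridge at all large sample sizes.
- For small $\beta$ and every stepsize, some penalty makes Ridge at most a constant factor worse than SGD.

**Existing Gap.** The proof compares four risk bounds taken from Zou et al. (2021a,b) and Tsigler and Bartlett (2023). The SGD bounds come from recursions for operators acting on matrices. The Ridge bounds come from concentration of Gram matrices, under distributional conditions stronger than the theorem's fourth-moment assumption. This raises a question:

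> *Can the comparison be proved directly from the moment assumption?*

**Contribution.**

1. We prove the required upper and lower bounds from scratch (Theorems 1 and 2). The tools are Cauchy–Schwarz, convexity and the Sherman–Morrison formula. There is no operator recursion, concentration inequality or splitting of the spectrum. Linear and ReLU readouts are treated together.
2. We deduce both halves of the comparison (Theorem 3). The first needs no condition on $\beta$ and no bound on the signal-to-noise ratio.
3. We show where the printed statement must be qualified (Proposition 4). Its second half holds for linear labels, which is the model in which Su and Wu analyze Ridge. With ReLU labels their Ridge estimator is inconsistent, so we prove that half for twice their estimator. In either model, "small $\beta$" must be understood relative to the dimension.

## 2 Related Work

**Risk Comparisons.** The closest predecessor of Su and Wu's theorem is Zou et al. (2021b), for one-hot and Gaussian data. We take from it the idea of choosing the stepsize as the reciprocal of an effective penalty. Wu et al. (2025) compare gradient descent, SGD and Ridge using existing sharp bounds for the last two. Kahalé (2026) compares Ridge with an initially regularized variant of SGD under moment conditions, up to logarithmic factors, and asks about plain SGD.

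**Excess Risk of SGD.** Writing the iterates as a deterministic drift plus martingale noise is classical (Polyak and Juditsky, 1992; Bach and Moulines, 2013). Our scalar inequality is a discrete relative of the Volterra equation of Paquette et al. (2021). Meterez et al. (2025) simplify Zou et al. (2021a) by working in the eigenbasis. Zhao et al. (2026) use the same filters and kernel as we do to obtain sharper bounds in the linear case. We need only the total mass of that kernel. The ReLU update is GLM-tron (Kakade et al., 2011), which Wu et al. (2023) analyze by operator methods.

**Excess Risk of Ridge.** We borrow the combination of exchangeability and Sherman–Morrison from Mourtada and Rosasco (2022), who prove upper bounds for bounded features. Kahalé (2026) already has a Ridge lower bound under general assumptions, inspired by model-free bounds in finance. Our tangent-line argument is in a similar spirit, and we claim no priority for lower bounds of this kind. Proposition 4(ii) is an instance of the known saturation of Ridge (Li et al., 2024; Wu et al., 2025).

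## 3 Preliminaries

**Notation.** Vectors lie in a separable Hilbert space $\mathcal H$ of dimension $d\le\infty$, and $\|u\|_M^2=u^\top Mu$. The symbols $\lesssim$ and $\gtrsim$ hide only absolute constants. The sample size is $N=2n$.

**One-round Graph Neural Network.** We observe independent copies $(m_t,y_t)$, $0\le t<N$, of
$$m=Gx,\qquad y=\phi(m^\top\theta^*)+\epsilon .$$
Here $G$ is the graph matrix, $x$ is the feature vector and $\theta^*\in\mathcal H$. The readout $\phi$ is either the identity, with $a:=1$, or ReLU, with $a:=1/2$.

Let $M=\mathbb E[mm^\top]$ have eigenvalues $\mu_1\ge\mu_2\ge\cdots$ and orthonormal eigenvectors $v_i$. For $d<\infty$ put $K=\mu_1/\mu_d$. The graph model used in Su and Wu's proof is $\mu_i=i^{-\beta}$, so $K=d^\beta$. If $i^{-\beta}$ is instead the spectrum of $G$, then $K$ is at most $d^{2\beta}$ times the condition number of $\mathbb E[xx^\top]$.

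**Assumption 1.** $M$ is positive definite and $T:=\operatorname{tr}M<\infty$.

**Assumption 2.** For some $\alpha\ge1$ and all positive semidefinite $A$, we have $\mathbb E[(m^\top Am)mm^\top]\preceq\alpha\operatorname{tr}(AM)M$.

**Assumption 3.** $\mathbb E[\epsilon\mid m]=0$ and $\mathbb E[\epsilon^2\mid m]=\sigma^2>0$.

**Assumption 4.** If $\phi$ is ReLU, then $m$ and $-m$ have the same law.

These hold throughout, and they relate to Su and Wu's setting as follows.

- Assumption 2 is their Assumption 3.2 applied to $G^\top AG$, with the constant increased by one.
- They state only an upper bound on the noise, but their Appendix B uses the conditional mean and variance in Assumption 3.
- They do not list symmetry, but their Lemma A.4 is quoted from Wu et al. (2023), who assume a moment form of it. The lemma fails without symmetry: take $m\equiv1$, $\theta^*=-1$ and $\theta=-2$.
- Their Appendix C takes the signal-to-noise ratio $\rho:=\|\theta^*\|_M^2/\sigma^2$ to be of constant order, and their constants absorb $\alpha$. We display both quantities.

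**Learning Problem.** The excess risk is $\Delta(\theta)=\frac12\mathbb E(\phi(m^\top\theta)-\phi(m^\top\theta^*))^2$. The function $\mathrm{ReLU}(z)=(z+|z|)/2$ is 1-Lipschitz, and odd and even functions of a symmetric $m$ are orthogonal. Hence, for both readouts,
$$\mathbb E[\phi(m^\top\theta)m]=aM\theta,\qquad a^2\|\theta-\theta^*\|_M^2\le2\Delta(\theta)\le\|\theta-\theta^*\|_M^2. \tag{1}$$
It is therefore enough to compare the quantities $\mathcal R=\mathbb E\|\hat\theta-\theta^*\|_M^2$ for the two estimators.

**Learning Algorithms.** SGD starts at $\theta_0=0$ and computes
$$\theta_{t+1}=\theta_t-\gamma\big(\phi(m_t^\top\theta_t)-y_t\big)m_t,\qquad \theta_{\rm sgd}=\frac1n\sum_{t=n}^{N-1}\theta_t .$$
Ridge returns
$$\theta_{\rm ridge}=\arg\min_\theta\ \sum_t(m_t^\top\theta-y_t/a)^2+\lambda\|\theta\|^2,$$
with the minimum-norm solution at $\lambda=0$. Su and Wu's estimator is $a\theta_{\rm ridge}$. It equals ours for linear labels, and Proposition 4(i) treats it for ReLU labels.

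## 4 Main Results

**Result Overview.** We measure both algorithms against the same two functions of a regularization level $\ell>0$:
$$B(\ell)=\sum_i\mu_i(v_i^\top\theta^*)^2\Big(\frac{\ell}{N\mu_i+\ell}\Big)^2,\qquad D(\ell)=\sum_i\Big(\frac{N\mu_i}{N\mu_i+\ell}\Big)^2 .$$
Both depend on $N$ and $\ell$ only through $\ell/N$. The bias $B$ is nondecreasing in $\ell$, with $B(c\ell)\le c^2B(\ell)$ for $c\ge1$. The effective dimension $D$ is decreasing in $\ell$. Complete proofs are in the appendices.

### 4.1 Excess Risk Profile of Learning Algorithms

**Theorem 1 (SGD).** *Let $\gamma=1/(a\ell)$ and $F=\frac1n\sum_{t=n}^{N-1}(I-M/\ell)^t$. For every $\ell>0$,*
$$\mathcal R_{\rm sgd}=\|F\theta^*\|_M^2+V,\qquad V\gtrsim\sigma^2D(\ell)/N .$$
*If $\ell\ge8\alpha T$, then with $q=\min\{\|\theta^*\|_M^2,\ \ell\|\theta^*\|^2/N\}$,*
$$\|F\theta^*\|_M^2\le4B(\ell),\qquad V\lesssim(\sigma^2+\alpha q)D(\ell)/N .$$

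**Theorem 2 (Ridge).**

*(i) For every $\lambda\ge0$, $\ \mathcal R_{\rm ridge}\ge\sigma^2D(\lambda+\alpha T)/N$.*

*(ii) For every $\lambda\ge\mu_1$, $\ \mathcal R_{\rm ridge}\ge B(\lambda)/9$.*

*(iii) If $d<\infty$ and $\lambda=\sqrt{N\alpha T\mu_1}$, then $\mathcal R_{\rm ridge}\lesssim(1+\alpha K^3\rho)\,\sigma^2d/N$.*

These take the place of Su and Wu's intermediate Theorems 4.1 and 4.2, whose printed forms we neither use nor claim.

### 4.2 Graph Structure and Learning Performance

**Theorem 3 (Effect of Graph Structure).**

*(a) Consider any spectrum, in particular that of a power-law graph. There is an $N_0$, independent of $\lambda$, such that for all $\lambda\ge0$ and $N\ge N_0$ the stepsize $\gamma^*=1/(8a(\lambda+\alpha T))$ gives*
$$\mathbb E\Delta(\theta_{\rm sgd})\lesssim\mathbb E\Delta(\theta_{\rm ridge}).$$

*(b) Let $d<\infty$. For every $N$ and every $\gamma>0$, some $\lambda^*>0$ gives*
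$$\mathbb E\Delta(\theta_{\rm ridge})\lesssim K^5(1+\alpha\rho)\,\mathbb E\Delta(\theta_{\rm sgd}).$$
*In particular, for a regular graph with $\mu_i=i^{-\beta}$ and $\beta$ small enough that $d^\beta\le2$, the factor is $O(1+\alpha\rho)$.*

Finite dimension in (b) is automatic in the graph model, since $\sum_i i^{-\beta}$ diverges for $\beta\le1$. Part (b) includes stepsizes for which SGD is unstable.

**Remark.** For $\lambda\ge\alpha T$, the proof also gives (a) at every $N$, with the factor $1+\alpha\rho$. This is a comparison for plain SGD of the kind Kahalé (2026) asks about, under our assumptions and with bounded $\rho$.

**Proposition 4 (The Printed Statement).**

*(i) For ReLU labels and the undoubled estimator $\theta_{\rm ridge}/2$, part (a) remains true with a suitable stepsize independent of $N$. Part (b) fails whenever $\theta^*\ne0$.*

*(ii) For either readout and any fixed $\beta>0$, the factor in (b) cannot be bounded independently of $d$, even when $\alpha=3$ and $\rho=1$.*

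*(iii) For ReLU labels, the factor in (b) must grow linearly in $\rho$, even when $K=\alpha=1$.*

## 5 Conclusion and Discussion

### 5.1 Conclusion

At a fixed penalty and a large sample size, the bias of SGD is negligible, so the first half of the theorem is a comparison of variances. On a flat spectrum, SGD either barely moves or pays variance in every direction. Ridge can match both outcomes, which gives the second half. Since the first half holds for every spectrum, it is the second that distinguishes regular graphs from power-law graphs.

### 5.2 Future Work

We have not optimized the power of $K$. We also leave open whether $\rho$ can be removed from (b) for linear labels.

## References

- Bach, F. and Moulines, E. (2013). Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. NeurIPS.
- Kahalé, N. (2026). Stochastic gradient descent with initial regularization. arXiv:2608.22953.
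- Kakade, S., Kalai, A., Kanade, V. and Shamir, O. (2011). Efficient learning of generalized linear and single index models with isotonic regression. arXiv:1104.2018.
- Li, Y., Zhang, H. and Lin, Q. (2024). On the saturation effect of kernel ridge regression. arXiv:2405.09362.
- Meterez, A., Morwani, D., Oncescu, C.-A., Wu, J., Pehlevan, C. and Kakade, S. (2025). A simplified analysis of SGD for linear regression with weight averaging. arXiv:2506.15535.
- Mourtada, J. and Rosasco, L. (2022). An elementary analysis of ridge regression with random design. arXiv:2203.08564.
- Paquette, C., Lee, K., Pedregosa, F. and Paquette, E. (2021). SGD in the large: average-case analysis, asymptotics, and stepsize criticality. COLT.
- Polyak, B. and Juditsky, A. (1992). Acceleration of stochastic approximation by averaging. SIAM J. Control Optim.
- Su, J. and Wu, C. (2025). On the interplay between graph structure and learning algorithms in graph neural networks. ICML; arXiv:2508.14338.
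- Tsigler, A. and Bartlett, P. (2023). Benign overfitting in ridge regression. JMLR; arXiv:2009.14286.
- Wu, J., Zou, D., Chen, Z., Braverman, V., Gu, Q. and Kakade, S. (2023). Finite-sample analysis of learning high-dimensional single ReLU neuron. arXiv:2303.02255.
- Wu, J., Bartlett, P., Kakade, S., Lee, J. and Yu, B. (2025). Risk comparisons in linear regression: implicit regularization dominates explicit regularization. arXiv:2509.17251.
- Zhao, Q., Li, X. and Gu, Q. (2026). Settling the burn-in gap: sharp risk bounds for tail-averaged SGD in linear regression. arXiv:2611.13383.
- Zou, D., Wu, J., Braverman, V., Gu, Q. and Kakade, S. (2021a). Benign overfitting of constant-stepsize SGD for linear regression. arXiv:2103.12692.
- Zou, D., Wu, J., Braverman, V., Gu, Q., Foster, D. and Kakade, S. (2021b). The benefits of implicit regularization from SGD in least squares problems. arXiv:2108.04552.

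## A Excess Risk of SGD

*Proof of Theorem 1.* Put $\eta_t=\theta_t-\theta^*$, $P=I-M/\ell$ and $u_t=\phi(m_t^\top\theta_t)-\phi(m_t^\top\theta^*)$. Then
$$\eta_{t+1}=P\eta_t+\gamma\xi_t,\qquad \xi_t=\epsilon_tm_t-(u_tm_t-aM\eta_t).$$
By (1), the $\xi_t$ are martingale differences. The two parts of $\xi_t$ are uncorrelated by Assumption 3, and $|u_t|\le|m_t^\top\eta_t|$. Assumption 2 therefore gives
$$\sigma^2M\preceq\mathbb E[\xi_t\xi_t^\top]\preceq w_tM,\qquad w_t:=\sigma^2+\alpha\,\mathbb E\|\eta_t\|_M^2,$$
and each $w_t$ is finite by induction. Unrolling and averaging,
$$\eta_t=-P^t\theta^*+\gamma\sum_{s<t}P^{t-1-s}\xi_s,\qquad \theta_{\rm sgd}-\theta^*=-F\theta^*+\sum_{s=0}^{N-2}Q_s\xi_s, \tag{2}$$
where $Q_s=\frac\gamma n\sum_{t=\max(n,s+1)}^{N-1}P^{t-1-s}$. Martingale differences are orthogonal, so $\mathcal R_{\rm sgd}=\|F\theta^*\|_M^2+V$ with
$$\sigma^2\sum_s\operatorname{tr}(M^2Q_s^2)\le V\le\sum_sw_s\operatorname{tr}(M^2Q_s^2). \tag{3}$$
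Write $x_i=\mu_i/\ell$ and $z_i=Nx_i/(1+Nx_i)$, so that $D(\ell)=\sum_iz_i^2$. We use the inequality $(1-x)^j\le1/(1+jx)$. It holds for $0\le x\le1$, and for all $x\ge0$ when $j$ is odd.

**Lower bound.** For odd $j\le n$, the $i$-th eigenvalue of $MQ_{N-1-j}$ is
$$\frac{1-(1-x_i)^j}{an}\ge\frac1n\cdot\frac{jx_i}{1+jx_i}\ge\frac{jz_i}{nN}.$$
The squares of the odd $j\le n$ sum to at least $n^3/8$. Thus (3) gives $V\ge\sigma^2D(\ell)/(16N)$.

**Upper bound.** Let $\ell\ge8\alpha T$, so that $0<x_i\le1$. The eigenvalues of $F$ lie between $0$ and $(1-x_i)^n\le2/(1+Nx_i)$. This gives $\|F\theta^*\|_M^2\le4B(\ell)$.

The first identity in (2) yields
$$w_t\le\sigma^2+\alpha\|P^t\theta^*\|_M^2+\sum_{s<t}\kappa_{t-1-s}\,w_s,\qquad \kappa_j:=\alpha\gamma^2\operatorname{tr}(M^2P^{2j}).$$
Summing geometric series,
$$\sum_{j\ge0}\kappa_j\le\frac{\alpha T}{a^2\ell}\le\frac12,\qquad \sum_{t<N}\|P^t\theta^*\|_M^2\le Nq .$$
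Summing the inequality for $w_t$ over $t<N$ now gives $\sum_{t<N}w_t\le2N(\sigma^2+\alpha q)$.

Finally, $Q_s$ contains at most $n$ distinct powers of $P$. The $i$-th eigenvalue of $MQ_s$ is therefore at most $\min\{nx_i,1\}/(an)\lesssim z_i/N$. Substituting in (3) gives $V\lesssim(\sigma^2+\alpha q)D(\ell)/N$. ∎

## B Excess Risk of Ridge

### B.1 Preliminary Facts

**Reduction to linear labels.** We may assume that
$$y/a=m^\top\theta^*+\zeta,\qquad \mathbb E[\zeta\mid m]=0,\qquad \sigma^2\le\mathbb E[\zeta^2\mid m]\le4\sigma^2+(m^\top\theta^*)^2. \tag{4}$$
This is immediate for the linear readout. For ReLU, multiply each pair $(m,y)$ by its own independent uniform sign $s$. This leaves the Ridge objective unchanged. By symmetry, $sm$ has the law of $m$ and is independent of $s$. Moreover,
$$2sy=(sm)^\top\theta^*+s\big(|(sm)^\top\theta^*|+2\epsilon\big),$$
so the new pairs satisfy (4).

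**Decomposition.** Let $S=\sum_tm_tm_t^\top$ and $R=(S+\lambda)^{-1}$, taking the pseudoinverse if $\lambda=0$. Put $e=\theta^*-RS\theta^*$, which equals $\lambda R\theta^*$ when $\lambda>0$. Then $\theta_{\rm ridge}-\theta^*=-e+\sum_t\zeta_tRm_t$. Conditioning on the features gives
$$\mathcal R_{\rm ridge}=\mathbb E\|e\|_M^2+\sum_t\mathbb E\big[\zeta_t^2\|Rm_t\|_M^2\big]. \tag{5}$$

**Second moment.** If $S_k$ is the sum of $k$ of the terms of $S$, then independence and Assumption 2 with $A=I$ give
$$\mathbb E\|(S_k-kM)v\|^2\le k\,\mathbb E\big[\|m\|^2(m^\top v)^2\big]\le k\alpha T\|v\|_M^2. \tag{6}$$

**Leaving out one sample.** For $\lambda>0$, let $m$ denote the last sample, and define $R'$ and $e'$ from the other $N-1$ samples. With $h=m^\top R'm$, the Sherman–Morrison formula $R=R'-R'mm^\top R'/(1+h)$ gives
$$Rm=\frac{R'm}{1+h},\qquad e=e'-\frac{m^\top e'}{1+h}R'm,\qquad m^\top e=\frac{m^\top e'}{1+h}. \tag{7}$$

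### B.2 Proof of Theorem 2

**(i)** By (4) and (5),
$$\mathcal R_{\rm ridge}\ge\sigma^2\sum_i\mu_i\,\mathbb E[v_i^\top RSRv_i].$$
Fix $i$ and put $c=N\mu_i+\alpha T$. The convex function $(x+\lambda)^{-2}$ lies above its tangent at $c$. Multiplying that inequality by $x\ge0$,
$$\frac{x}{(x+\lambda)^2}\ge\frac{x}{(c+\lambda)^2}-\frac{2(x^2-cx)}{(c+\lambda)^3},$$
where the left side is read as $0$ at $x=0$. Apply this to $S$. We have $\mathbb E[v_i^\top Sv_i]=N\mu_i$, and (6) gives $\mathbb E[v_i^\top S^2v_i]\le cN\mu_i$. Hence
$$\mathbb E[v_i^\top RSRv_i]\ge\frac{N\mu_i}{(N\mu_i+\alpha T+\lambda)^2}.$$
Summing over $i$ proves (i).

**(ii)** Let $r^2=\mathbb E\|e\|_M^2$ and $r'^2=\mathbb E\|e'\|_M^2=\mathbb E(m^\top e')^2$. We have $\|R'm\|_M^2\le\mu_1h/\lambda\le h$ and $h/(1+h)^2\le1/4$. So (7) gives $\mathbb E\|e-e'\|_M^2\le r'^2/4$, and the triangle inequality gives $r'\le2r$.

Taking expectations in $\lambda\theta^*=\lambda e+Se$ and using exchangeability,
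$$\lambda\theta^*=\lambda\,\mathbb Ee+N\,\mathbb E[m\,m^\top e].$$
Put $J=NM(NM+\lambda)^{-1}$ and $b=(I-J)\theta^*$, so that $\|b\|_M^2=B(\lambda)$. Both $J$ and $I-J$ are contractions for $\|\cdot\|_M$. Multiply the last display on the left by $b^\top M(NM+\lambda)^{-1}$. By Cauchy–Schwarz and (7),
$$\|b\|_M^2=b^\top M(I-J)\,\mathbb Ee+\mathbb E\big[(m^\top Jb)(m^\top e)\big]\le\|b\|_M\,(r+r').$$
Thus $B(\lambda)\le9r^2\le9\mathcal R_{\rm ridge}$.

**(iii)** For $k\in\{N-1,N\}$ let $R_k=(S_k+\lambda)^{-1}$. The identity $kR_kM=R_kS_k-R_k(S_k-kM)$ gives
$$k\|R_kMv\|\le\|v\|+\|(S_k-kM)v\|/\lambda .$$
Since $\lambda^2=N\alpha T\mu_1$ and $k\ge N/2$, it follows from (6) that
$$\mathbb E\|R_kMv\|^2\le16\|v\|^2/N^2. \tag{8}$$
Take $v=M^{-1}\theta^*$ and use $T\le d\mu_1$. The first term of (5) is then at most
$$16\lambda^2\mu_1\|M^{-1}\theta^*\|^2/N^2\le16\alpha K^3\|\theta^*\|_M^2\,d/N .$$
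By (4) and Assumption 2, $\mathbb E[\zeta^2mm^\top]\preceq(4+\alpha\rho)\sigma^2M$. Also, $R'$ is independent of the last pair $(m,\zeta)$. By (7), the second term of (5) is at most
$$N\,\mathbb E\big[\zeta^2\|R'm\|_M^2\big]\le N(4+\alpha\rho)\sigma^2\,\mathbb E\operatorname{tr}(R'MR'M).$$
Finally, $\operatorname{tr}(R'MR'M)\le\sum_i\|R'Mv_i\|^2$, whose expectation is at most $16d/N^2$ by (8). ∎

## C Proof of the Effect of Graph Structure

By (1), it suffices to prove Theorem 3 for $\mathcal R$.

**Power-law graphs.** The stepsize $\gamma^*$ corresponds to $\ell=8(\lambda+\alpha T)$. Theorems 1 and 2(i) give
$$\mathcal R_{\rm sgd}\lesssim B(\ell)+(\sigma^2+\alpha q)\frac{D(\ell)}N,\qquad \mathcal R_{\rm ridge}\ge\sigma^2\frac{D(\ell)}N. \tag{9}$$
Fix $\lambda$ and let $N\to\infty$. The $i$-th term of $NB(\ell)$ tends to zero and is at most $\ell(v_i^\top\theta^*)^2$. So $NB(\ell)\to0$ by dominated convergence. For all large $N$ we therefore have
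$$NB(\ell)\le\sigma^2,\qquad \alpha q\le\sigma^2,\qquad D(\ell)\ge1/4, \tag{10}$$
and (9) gives $\mathcal R_{\rm sgd}\lesssim\mathcal R_{\rm ridge}$. This already proves the first half as Su and Wu state it.

**Uniformity in $\lambda$.** This strengthening is the only step of the proof that uses Theorem 2(ii). By monotonicity, (10) at $\lambda=\alpha T$ implies (10) for all smaller $\lambda$. So let $\lambda\ge\alpha T\ge\mu_1$. Then $\ell\le16\lambda$, and
$$B(\ell)\le256B(\lambda)\lesssim\mathcal R_{\rm ridge}.$$
Since $q\le\rho\sigma^2$, this and (9) prove the Remark. They also prove (a) when $\alpha q\le\sigma^2$.

If $\alpha q>\sigma^2$, then $\theta^*\ne0$ and $\ell/N>\sigma^2/(\alpha\|\theta^*\|^2)$. Hence $B(\ell)\ge b_0$ for some $b_0>0$ independent of $N$ and $\lambda$. Since $\ell D(\ell)/N\le T$, the remaining term of (9) satisfies
$$\alpha qD(\ell)/N\le\alpha\|\theta^*\|^2T/N\le b_0\le B(\ell)$$
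once $N\ge\alpha\|\theta^*\|^2T/b_0$. This proves (a).

**Regular graphs.** Given $\gamma>0$, let $\ell=1/(a\gamma)$.

*Case I: $\ell\ge2N\mu_1$.* By Bernoulli's inequality, every eigenvalue of $F$ is at least $1/2$. So $\|\theta^*\|_M^2\le4\mathcal R_{\rm sgd}$. As $\lambda\to\infty$, we have $\mathcal R_{\rm ridge}\to\|\theta^*\|_M^2$, because $\|\theta_{\rm ridge}\|\le\|\sum_ty_tm_t\|/(a\lambda)$. Since $\mathcal R_{\rm sgd}>0$, some finite $\lambda^*$ gives $\mathcal R_{\rm ridge}\le5\mathcal R_{\rm sgd}$.

*Case II: $\ell<2N\mu_1$.* Every term of $D(\ell)$ is at least $1/(3K)^2$. Theorem 1 gives $\mathcal R_{\rm sgd}\gtrsim\sigma^2d/(K^2N)$. With the penalty of Theorem 2(iii),
$$\mathcal R_{\rm ridge}\lesssim K^2(1+\alpha K^3\rho)\,\mathcal R_{\rm sgd}.$$
This proves (b). ∎

## D Additional Discussion

This appendix proves Proposition 4. Theorem 3 does not depend on it.

**(i)** If $\theta^*=0$, halving the estimator divides $\mathcal R$ by four, so (a) persists.

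Let $\theta^*\ne0$. Given the sign-flipped features of Appendix B, the mean of $\theta_{\rm ridge}/2$ is $u=RS\theta^*/2$, and $\|u\|\le\|\theta^*\|/2$. Choose $k$ so that the projection of $\theta^*$ onto the span of $v_1,\dots,v_k$ has norm at least $\frac34\|\theta^*\|$. By Jensen's inequality, for all $N$ and $\lambda$,
$$\mathbb E\|\theta_{\rm ridge}/2-\theta^*\|_M^2\ge\mathbb E\|u-\theta^*\|_M^2\ge\mu_k\|\theta^*\|^2/16>0 .$$
In contrast, SGD with $\ell=8\alpha T$ has risk tending to zero by Theorem 1. Indeed $B(\ell)\to0$, and $D(\ell)/N\to0$ because its terms tend to zero and are dominated by $\mu_i/\ell$. So (a) holds with this stepsize, and (b) fails for it.

**(ii)** Take centered Gaussian features with $\mu_i=i^{-\beta}$, $\theta^*=v_1$ and $\sigma=1$. Let $N$ be the least even integer with $N\ge d^{1+2\beta}$. For large $d$ we have $\alpha T\le3d\le N\mu_d$.

If $\lambda\le N\mu_d$, then $D(\lambda+\alpha T)\ge d/9$. Otherwise $\lambda\ge\mu_1$ and $B(\lambda)\ge\mu_d^2/4\ge d/(4N)$. By Theorem 2, $\mathcal R_{\rm ridge}\gtrsim d/N$ for every $\lambda$.

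For SGD take $\ell=N/\log N$, which exceeds $8\alpha T$ for large $d$. Then $\|F\theta^*\|_M^2\le e^{-N/\ell}=1/N$. Since $\log N=O(\log d)$,
$$D(\ell)\le\sum_{i\le d}\min\{1,\ i^{-2\beta}\log^2N\}=o(d).$$
Theorem 1 gives $\mathcal R_{\rm sgd}=o(d/N)$.

**(iii)** Take $d=1$, $m$ uniform on $\{\pm1\}$, $\theta^*=1$ and $\sigma^2=1/N$, so that $\rho=N$. Here $S=N$ and $\mathbb E\zeta^2=1+4\sigma^2$. By (5) and Cauchy–Schwarz, every $\lambda$ has
$$\mathcal R_{\rm ridge}\ge\frac{\lambda^2+N}{(\lambda+N)^2}\ge\frac1{N+1}.$$
Theorem 1 with $\ell=8$ gives $\mathcal R_{\rm sgd}\lesssim N^{-2}$. The ratio is therefore at least of order $\rho$. ∎
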